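# The Price of Certifying the Best Heterogeneous Treatment Effect Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Gao compare $p$ heterogeneous treatment effect (HTE) estimators by returning a set that contains the best one with prescribed probability. Their guarantee assumes that a product of nuisance errors is negligible. We determine how small the set can be, for any procedure, when this is not assumed. The propensity score is $\gamma$-Hölder on $[0,1]^d$, and the bounded outcome regressions are unrestricted. For uniform covariates and $\gamma\ne d/4$, the smallest gap in root mean squared error at which inferior candidates can be discarded is, up to constants,

$$
\sqrt{\frac{\log p}{n}}+\Big(\frac{\log p}{n^2}\Big)^{\gamma/d}+\rho^{\frac{d}{2\gamma+d}}\Big(\frac{\log p}{n^2}\Big)^{\frac{\gamma}{2\gamma+d}} .
$$

Here $\rho$ is the combined error of the best candidate and of a supplied control-outcome model. The middle term remains when both are exactly right, although the winner can then be picked at the parametric rate. Root-$n$ certification is therefore impossible for $\gamma<d/4$. For $\gamma>d/4$ it is possible when $\rho$ is small, and $\rho$ need not be known. The matching procedure has finite-sample coverage and needs no stability condition.

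## 1 Introduction

Practitioners often have many HTE estimators and one test sample with which to compare them. Guo and Gao [1] treat this as a testing problem. They estimate the pairwise relative errors of Gao [2], retain each candidate that could be the winner, and measure performance by the average number of false selections. Their error control requires stable nuisance estimators whose product of errors is $o_p(n^{-1/2})$.

The product condition is difficult to justify in this setting. Accurate outcome regressions would already give an accurate HTE estimator, and the accuracy of such estimators is what the comparison is meant to assess. Without structural assumptions, data can sometimes refute the condition but cannot confirm it [8, 9].

In this paper, we assume smoothness of the propensity score only, and require coverage however inaccurate the candidates and the outcome model are. We then find the best attainable power as a function of their actual accuracy. Our contributions are as follows:

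- We prove a lower bound for every valid procedure, jointly in the sample size, the number of candidates and the accuracy $\rho$.
- We show that certifying the winner can be polynomially harder than picking it. With a Lipschitz propensity score, $d=20$ and $\rho=0$, the two rates are $n^{-1/10}$ and $n^{-1/2}$.
- We match the bound up to constants for uniform covariates, without knowing $\rho$. For an unknown covariate density, we match it throughout the product-rate regime.

The first term of the rate is known from argmin inference with observed losses [4]. The exponent for $p=2$, $\rho=1$ is that of Robins et al. [5] at outcome smoothness zero. To our knowledge, the middle term as a limit on selection, the joint dependence on $(p,\rho)$, and the adaptive procedure are new.

**Organization.** Section 2 sets up the problem. Section 3 states the optimal rate and gives the lower bound. Section 4 presents the matching procedure, and Section 5 concludes. Related work and the remaining proofs are in the Appendix.

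## 2 Preliminaries

### 2.1 Causal Background

We observe $n$ independent copies of $Z=(X,W,Y)$ with law $P$, where $X\in[0,1]^d$ has density $f$ and $W\in\{0,1\}$. Write $e_a(x)=P(W=a\mid X=x)$, $e=e_1$, $w_a=1/e_a$, and $\mu_a(x)=\mathbb E[Y\mid W=a,X=x]$. Under unconfoundedness, the conditional average treatment effect is $\tau=\mu_1-\mu_0$.

**Assumption 2.1.** For known $\gamma>0$, $\kappa\in(0,1/4]$ and $M\ge1$,

$$|Y|\le1,\qquad \kappa\le f\le1/\kappa,\qquad \kappa\le e\le1-\kappa,\qquad \|e\|_{C^\gamma}\le M .$$

The last condition means that the derivatives of order at most $\lceil\gamma\rceil-1$ are bounded by $M$, and that those of the highest order are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $M$. Let $\mathcal P$ be the set of such laws, and let $\mathcal P^u$ be the subset with $f\equiv1$.

### 2.2 Evaluation Metrics

The inputs are candidates $\hat\tau_1,\dots,\hat\tau_p$ with values in $[-2,2]$, and a control-outcome model $\tilde\mu$ with values in $[-1,1]$. They are arbitrary fixed measurable functions, for example fits from a training sample. The choice $\tilde\mu=0$ is allowed. With $\|\cdot\|_P$ the $L_2(P)$ norm, define

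$$\mathrm{err}_r=\|\hat\tau_r-\tau\|_P,\qquad \mathrm{gap}_r=\mathrm{err}_r-\min_s\mathrm{err}_s,\qquad \delta(r,s)=\mathrm{err}_r^2-\mathrm{err}_s^2 .$$

The last quantity is the relative error. A *winner* is an index with zero gap. The accuracy of the inputs is

$$\rho(P)=\min_r\mathrm{err}_r+\|\tilde\mu-\mu_0\|_P .$$

### 2.3 Problem Formalization

Fix $\alpha\in(0,1/2]$. A possibly randomized rule $\hat{\mathcal S}\subseteq[p]$ is *honest* over a model $\mathcal M$ if $P(r\in\hat{\mathcal S})\ge1-\alpha$ for all inputs, all $P\in\mathcal M$ and every winner $r$. This is the familywise error rate (FWER) requirement of [1], imposed uniformly over the model. The average number of false selections at gap $\Delta$ is

$$\mathrm{ANFS}_\Delta(P)=\sum_{r:\ \mathrm{gap}_r\ge\Delta}P(r\in\hat{\mathcal S}).$$

**Definition 2.2.** The *resolution* $\Delta^*(\mathcal M,\rho)$ is the infimum of those $\Delta$ for which some honest rule has $\mathrm{ANFS}_\Delta(P)\le1/10$ for all inputs and all $P\in\mathcal M$ with $\rho(P)\le\rho$.

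The restriction $\rho(P)\le\rho$ applies only to power. Coverage must hold on all of $\mathcal M$.

**Notation.** Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(\gamma,d,\kappa,M,\alpha)$. We use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for Lebesgue $L_2$, with a subscript $B$ for restriction to a set $B$. The dyadic grid $\mathcal G_j$ has $k_j=2^{jd}$ cells of side $h_j=2^{-j}$. Let $j_1$ be the smallest $j$ with $k_j\ge n$.

## 3 Limits of Testing Procedures

Put $L=\log p$ and

$$\varepsilon_1=\sqrt{L/n},\qquad \varepsilon_2=(L/n^2)^{\gamma/d},\qquad \varepsilon_3=\rho^{d/(2\gamma+d)}(L/n^2)^{\gamma/(2\gamma+d)} .$$

**Theorem 3.1 (Optimal resolution).** *Let $\gamma\ne d/4$, $2\le p\le e^{n/12}$ and $\rho\in[0,1]$. For $n$ larger than a constant,*

$$\Delta^*(\mathcal P^u,\rho)\asymp\varepsilon_1+\varepsilon_2+\varepsilon_3,$$

$$\varepsilon_1+\varepsilon_2+\varepsilon_3\ \lesssim\ \Delta^*(\mathcal P,\rho)\ \lesssim\ \varepsilon_1+\varepsilon_2+\rho\,n^{-\gamma/(2\gamma+d)} .$$

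*Each upper bound is attained by one rule for all $\rho$. The lower bounds also hold at $\gamma=d/4$.*

The term $\rho\,n^{-\gamma/(2\gamma+d)}$ is the outcome error times the minimax rate for the propensity score. When this product is $O(n^{-1/2})$, the two bounds for $\mathcal P$ agree.

For fixed $p$, uniform covariates and $\gamma\neq d/4$, root-$n$ resolution is possible if and only if

$$\gamma>d/4\quad\text{and}\quad\rho\lesssim n^{\gamma/d-1/2}.$$

With $\rho=1$ this requires $\gamma\ge d/2$. With $\rho=n^{-1/4}$ it requires $\gamma>d/4$. Accurate inputs thus halve the smoothness that must be assumed, and no further accuracy reduces it.

### 3.1 A Naive Approach

If coverage is not required, an accurate candidate is easy to find. Let $\hat r$ minimize $\sum_iW_i\{Y_i-\tilde\mu(X_i)-\hat\tau_r(X_i)\}^2$. We record the standard guarantee for comparison.

**Proposition 3.2.** *With probability at least $9/10$, $\mathrm{err}_{\hat r}\lesssim\rho(P)+\varepsilon_1$. No smoothness is needed.*

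*Proof.* The variable $W\{(Y-\tilde\mu-\hat\tau_r)^2-(Y-\mu_1)^2\}$ is bounded. It has mean $D_r=\mathbb E[W(\tilde\mu+\hat\tau_r-\mu_1)^2]$ and variance $O(D_r)$. By Bernstein's inequality and a union bound, with probability at least $9/10$ each sample mean is within $D_r/2+CL/n$ of $D_r$. Then $D_{\hat r}\le3\min_rD_r+4CL/n$. Overlap and the triangle inequality finish the proof. ∎

At $\rho=0$, the term $\varepsilon_2$ is therefore due entirely to the coverage requirement.

### 3.2 The Lower Bound

**Motivation.** Suppose that the treated outcome oscillates on cells so small that two observations rarely share one. The sample cannot distinguish this oscillation from noise. A small oscillation of the propensity score, aligned with it, then changes the average effect in each cell. The alignment can be chosen to make a given candidate the winner.

Fix a smooth function $\varphi$, compactly supported in $(0,1)^d$ and odd under $x_1\mapsto1-x_1$, with $|\varphi|\le1$ and $\omega=\int\varphi^2>0$. Take a dyadic grid with $k\ge n$ cells. Let $\varphi_B$ be $\varphi$ moved to the cell $B$ by rescaling its argument.

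Let $\tau^\circ$ be constant on cells, with $|\tau^\circ|\le1/4$. For signs $\lambda=(\lambda_B)$, let $P_\lambda$ have uniform $X$, outcomes $Y\in\{-1,1\}$, and

$$e=\tfrac12,\qquad\mu_0=0,\qquad\mu_1=\tau^\circ+b_0\lambda_B\varphi_B\quad\text{on }B .$$

Let $\bar P$ be the average of $P_\lambda^{\otimes n}$ over uniform signs.

**Proposition 3.3 (Undetectable shifts).** *There are constants $c_1\in(0,1/8]$ and $C$ with the following property. Let $0<b\le1/8$, $b_0\in\{0,b\}$ and $0<\theta\le\min(b,c_1k^{-\gamma/d})$. Suppose that the candidates and a function $v$ are constant on cells, that $\|v\|_\infty\le\omega\theta b$, and that $r$ minimizes $\|\hat\tau_r-\tau^\circ-v\|$. Then every rule honest over $\mathcal P^u$ satisfies*

$$\bar P(r\in\hat{\mathcal S})\ge\max\Big\{\tfrac14e^{-2\mathcal K},\ 1-\alpha-\sqrt{\mathcal K/2}\Big\},\qquad \mathcal K=\frac{Cn^2b^2(\theta+b-b_0)^2}{k}.$$

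Appendix B proves this proposition, and Appendix C deduces the lower bounds of Theorem 3.1. The next corollary shows that the obstruction does not depend on a special arrangement of the candidates.

**Corollary 3.4.** *Under $P_0$, let $X$ be uniform, and let $W\in\{0,1\}$ and $Y\in\{-1,1\}$ be fair coins, all three independent. Take any candidates that are constant on the cells of $\mathcal G_{j_1}$ and satisfy $\max_r\|\hat\tau_r\|_\infty=o(n^{-2\gamma/d})$. Then every honest rule satisfies*

$$\min_rP_0(r\in\hat{\mathcal S})\ge1-\alpha-o(1).$$

*Proof.* Use $\tau^\circ=0$, $b_0=0$, $b=1/8$, $\theta=c_1k^{-\gamma/d}$ and $v=\hat\tau_r$. Let $k/n^2\to\infty$ slowly enough that $\max_r\|\hat\tau_r\|_\infty\le\omega\theta b$. Then $\mathcal K\to0$. ∎

At this scale, an honest rule does asymptotically no better than discarding each candidate at random with probability $\alpha$. For $\gamma<d/4$, the gaps can nevertheless be polynomially larger than $n^{-1/2}$. This does not contradict [1], whose nuisance assumptions exclude the competing laws. It shows that those assumptions cannot be replaced by any check on the data when $\gamma<d/4$.

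## 4 A Matching Procedure

**Motivation.** To compare $r$ with $s$, we use $\tilde\mu+\hat\tau_s$ as the treated-outcome model. The bias of the estimated relative error is then an inner product between mean residuals and the error in the inverse propensity weights. Smoothness bounds the weight error at every scale. We bound the residuals from the data, one scale at a time.

Fix a pair $(r,s)$ for which $g=\hat\tau_r-\hat\tau_s$ has $\|g\|>0$, and define

$$R_1=W(Y-\tilde\mu-\hat\tau_s),\qquad R_0=-(1-W)(Y-\tilde\mu).$$

Then $\mathbb E[R_a\mid X]=e_a\nu_a$, where $\nu_1=\mu_1-\tilde\mu-\hat\tau_s$ and $\nu_0=\tilde\mu-\mu_0$. Put $q_a=g\,e_a\nu_af$. Since $\nu_0+\nu_1=\tau-\hat\tau_s$,

$$\delta(r,s)=\mathbb E g^2-2\sum_{a=0}^1\langle q_a,w_a\rangle. \tag{1}$$

### 4.1 Testing Rule

Set $\Lambda=\log(220p/\alpha)$. Then $\Lambda\asymp L$, and $\Lambda\le n$ for large $n$. Let $j_0$ and $J$ be the smallest levels with $k_{j_0}\ge n^{d/(2\gamma+d)}$ and $k_J\ge n^2/\Lambda$, so that $j_0\le j_1\le J$.

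Let $V_j$ be the space of functions that are polynomials of degree less than $\gamma$ on each cell of $\mathcal G_j$. Let $\Pi_j$ be the Lebesgue projection onto $V_j$. Its kernel $K_j(x,y)$ vanishes unless $x$ and $y$ share a cell. By rescaling and Taylor's theorem,

$$|K_j|\lesssim k_j,\qquad\|w_a-\Pi_jw_a\|_\infty\lesssim h_j^\gamma. \tag{2}$$

Write $[x]_T$ for $x$ clipped to $[-T,T]$.

**Step 1: Splitting.** Draw five independent Poisson$(n/10)$ fold sizes. If their sum exceeds $n$, return all candidates. Otherwise form five disjoint folds, and write $\hat{\mathbb E}_i\phi=(10/n)\sum_{Z\in\text{fold }i}\phi(Z)$.

**Step 2: Weights.** For $B\in\mathcal G_{j_0}$, let $\psi$ be a basis of the polynomials of degree less than $\gamma$, orthonormal for the uniform law on $B$ and zero outside $B$. Put

$$\hat G=k_{j_0}\hat{\mathbb E}_1[1\{W=a\}\psi\psi^\top],\qquad\hat u=k_{j_0}\hat{\mathbb E}_1\psi .$$

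On $B$, set $\tilde w_a=\psi^\top\hat G^{-1}\hat u$ if this is defined and bounded by $2/\kappa$ in absolute value. Otherwise set $\tilde w_a=0$ on $B$.

- For the model $\mathcal P$, let $\mathcal J=\{j_0\}$ and $\hat w_{a,j_0}=\tilde w_a$.
- For the model $\mathcal P^u$, let $\mathcal J=\{j:\ j_1\le j\le\max(j_1,\min(J,2j_0))\}$ and
$$\hat w_{a,j}(x)=2\tilde w_a(x)-\hat{\mathbb E}_2\big[K_j(x,X)1\{W=a\}\tilde w_a(X)^2\big].$$

**Step 3: Relative errors.** For $j\in\mathcal J$, put $\sigma_j=\sqrt{\Lambda k_{j\vee j_1}}/n$ and

$$\hat t_j=g^2-2g\sum_aR_a\hat w_{a,j},\qquad \hat\delta_j=\sum_{B\in\mathcal G_{j\vee j_1}}\big[\hat{\mathbb E}_3(1_B\hat t_j)\big]_{\sigma_j\|g\|/\Lambda}.$$

The score $\hat t_j$ is the one-step score of [1, 2] with our choice of nuisances.

**Step 4: Residual norms.** For $j_0\le l\le J$, we estimate

$$A_{a,l}^2=\sum_{B\in\mathcal G_l}\frac{\|\Pi_lq_a\|_B^2}{k_l\|g\|_B^2},$$

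omitting cells with $\|g\|_B=0$ throughout. Define

$$\Lambda_l=\Lambda+\min(l-j_0,J-l),\qquad \zeta_l^2=\frac{\Lambda_l}{k_l}+\frac{\sqrt{\Lambda_lk_l}}n,\qquad T_l=\frac{4C_1}{k_l}+\frac{\sqrt{k_l/\Lambda_l}}{n},$$

where $C_1$ is the constant in (8) below. With $\hat q_i(x)=\hat{\mathbb E}_i[K_l(x,X)g(X)R_a]$, set

$$U_B=\frac{\langle\hat q_4,\hat q_5\rangle_B}{k_l\|g\|_B^2},\qquad \hat A_{a,l}=\Big(\sum_{B\in\mathcal G_l}[U_B]_{T_l}\Big)_+^{1/2}+\zeta_l .$$

**Step 5: Selection.** Let $\hat\jmath$ minimize, over $j\in\mathcal J$,

$$H_j=\sigma_j+h_J^\gamma+\sum_a\sum_{l=j}^Jh_l^\gamma\hat A_{a,l}.$$

Discard $r$ if $\hat\delta_{\hat\jmath}>C_*\|g\|H_{\hat\jmath}$ for some $s$, where $C_*$ is a sufficiently large constant. The remaining indices form $\hat{\mathcal S}$.

### 4.2 FWER Control and Power

**Theorem 4.1.** *Under the conditions of Theorem 3.1, each version of the rule is honest over its model and attains the corresponding upper bound.*

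We analyze the rule as if further observations were available whenever the fold sizes sum to more than $n$. The folds are then independent Poisson processes. The actual rule returns a superset of this ideal set, and the two differ with probability at most $e^{-n/6}$. The following lemmas concern a fixed pair $(r,s)$ and are proved in Appendix D.

**Lemma 4.2 (Residual norms).** *We have $A_{a,l}\lesssim\|\nu_a\|$. With probability at least $1-16e^{-\Lambda}$, for all $a$ and $l$,*

$$A_{a,l}\lesssim\hat A_{a,l}\lesssim\|\nu_a\|+\zeta_l .$$

**Lemma 4.3 (Relative errors).** *For each $j\in\mathcal J$, with probability at least $1-6e^{-\Lambda}$,*

$$|\hat\delta_j-\delta(r,s)|\lesssim\|g\|\Big(\sigma_j+h_J^\gamma+\sum_a\sum_{l=j}^Jh_l^\gamma A_{a,l}\Big).$$

*Proof of Theorem 4.1.* The level $\hat\jmath$ depends only on folds 4 and 5, while each $\hat\delta_j$ depends only on folds 1–3. Hence Lemma 4.3 applies at $\hat\jmath$. With probability at least $1-22e^{-\Lambda}$, the conclusions of both lemmas hold, and

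$$|\hat\delta_{\hat\jmath}-\delta(r,s)|\le C_*\|g\|H_{\hat\jmath}. \tag{3}$$

A winner $r$ has $\delta(r,s)\le0$ for every $s$. It is therefore discarded with probability at most $22pe^{-\Lambda}\le\alpha$, which proves honesty.

For power, let $s$ be a winner and suppose that $\rho(P)\le\rho$. Then $\|\nu_a\|\lesssim\rho$ for both $a$. We also have

$$\sum_{l=j_0}^Jh_l^\gamma\zeta_l\le\sum_{l=j_0}^J\Lambda_l^{1/2}h_l^{\gamma+d/2}+n^{-1/2}\sum_{l=j_0}^J\Lambda_l^{1/4}h_l^{\gamma-d/4}. \tag{4}$$

The first sum on the right is of the order of its first term, which is $O(\varepsilon_1)$. For $\gamma>d/4$, the second sum is also of the order of its first term and contributes $O(\varepsilon_1)$. For $\gamma<d/4$, it is of the order of its last term and contributes a constant times

$$(\Lambda k_J/n^2)^{1/4}h_J^\gamma\asymp\varepsilon_2 .$$

On the event above, $H_j\lesssim\sigma_j+\rho h_j^\gamma+\varepsilon_1+\varepsilon_2$ for every $j\in\mathcal J$.

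For $\mathcal P$, taking $j=j_0$ gives the rate in Theorem 3.1. For $\mathcal P^u$, put $k^*=(n^2\rho^2/\Lambda)^{d/(2\gamma+d)}$, and take the smallest $j\ge j_1$ with $k_j\ge k^*$. This level lies in $\mathcal J$ because $k^*\le\min(k_J,k_{2j_0})$. It satisfies $\sigma_j+\rho h_j^\gamma\lesssim\varepsilon_1+\varepsilon_3$.

Finally,

$$\delta(r,s)=\mathrm{gap}_r\,(\mathrm{err}_r+\mathrm{err}_s)\ge\sqrt\kappa\;\mathrm{gap}_r\|g\| .$$

By (3), $r$ is discarded on this event if its gap is at least a large constant times the claimed rate. The expected number of such candidates retained is at most $22pe^{-\Lambda}+pe^{-n/6}\le1/10$. ∎

## 5 Conclusion

We have determined the optimal resolution of honest HTE selection under a Hölder propensity score and uniform covariates. Although the winner is defined by relative errors alone, the difficulty of certifying it depends on its absolute error. Above smoothness $d/4$, a procedure can exploit accurate inputs to reach the parametric rate without assuming their accuracy. Below $d/4$, no honest procedure reaches root-$n$ resolution, even with perfect inputs.

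Two cases remain open. At $\gamma=d/4$, (4) adds $n^{-1/2}(L+\log n)^{1/4}\log n$ to the upper bound. For an unknown covariate density, our bounds need not match when $\rho\,n^{-\gamma/(2\gamma+d)}$ dominates. The constants in the procedure are conservative, and we have not studied it numerically.

## A Related Work

### A.1 Selection and Argmin Inference

The exponential weighting in [1] comes from Zhang, Lee and Lei [3]. Kim and Ramdas [4] find optimal separation rates when losses are observed. Their worst-case rate is $\varepsilon_1$, and they also adapt to the number of competitive candidates, which we do not attempt. Lan and Syrgkanis [17] prove oracle inequalities for HTE aggregation with a product-of-errors remainder. Their problem has no coverage requirement.

### A.2 Inference with Inaccurate Nuisances

Robins et al. [5] use aligned random perturbations of two nuisance functions to prove lower bounds. Our construction adapts theirs and Ingster's mixture method [11]. Our refined weights are a second-order correction in the manner of [6, 7], and the clipping follows Catoni's approach to mean estimation [18].

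Bonvini et al. [16] combine smoothness with nuisance error bounds that are part of the model. The bias-aware intervals of [14, 15] use a specified outcome class or error budget. Liu, Mukherjee and Robins [9] use projected residuals to falsify the product condition without smoothness assumptions. We use propensity smoothness to turn projected residuals into an upper confidence bound on the bias.

### A.3 Adaptive Confidence Sets

Estimating the error of a preliminary fit to set a confidence radius is a classical idea, as is the role of testing rates in limiting adaptation. See [12] and, recently, [13]. Tang and Yang [10] study two-sample testing through negative Besov norms. The exponent $\min(2\gamma/d,1/2)$ also arises in that problem, for $\gamma$-smooth discriminators as the density smoothness tends to zero. Our residual statistic is related to theirs. We normalize it by $\|g\|_B$ in each cell so that it handles arbitrary candidates, including those that differ only on a small region.

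## B Proof of Proposition 3.3

**Step 1: Laws under which $r$ wins.** The symmetry of $\varphi$ gives, for $|t|\le1/8$,

$$\Phi(t):=\int\frac{\varphi}{1+t\varphi}=-t\int\frac{\varphi^2}{1-t^2\varphi^2}.$$

Thus $\Phi$ is continuous and odd, and $|\Phi(\theta)|\ge\omega\theta$. For each cell $B$, choose $\theta_B\in[-\theta,\theta]$ so that $b\Phi(\theta_B)$ equals the value of $v$ on $B$. Let $Q_\lambda$ have uniform $X$, outcomes in $\{-1,1\}$, and

$$e=\frac{1+\theta_B\lambda_B\varphi_B}{2},\qquad\mu_0=0,\qquad\mu_1=\tau^\circ+\frac{b\lambda_B\varphi_B}{1+\theta_B\lambda_B\varphi_B}\quad\text{on }B.$$

Here $|\mu_1|<1$ and $e\in[7/16,9/16]$. The bumps in $e$ have disjoint supports, scale $k^{-1/d}$ and height at most $c_1k^{-\gamma/d}$. Hence $Q_\lambda\in\mathcal P^u$ for small $c_1$.

For either sign $\lambda_B$, the average of $\tau$ on $B$ is $\tau^\circ+v$. The candidates are constant on cells, so $r$ is a winner under every $Q_\lambda$. The mixture $\bar Q$ of the laws $Q_\lambda^{\otimes n}$ therefore satisfies $\bar Q(r\in\hat{\mathcal S})\ge1-\alpha$.

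**Step 2: Divergence.** The covariates have the same law under $\bar P$ and $\bar Q$. Given the covariates, different cells are independent under both mixtures. Take as reference the law with $e=1/2$, $\mu_0=0$ and $\mu_1=\tau^\circ$. For one observation in $B$, the likelihood ratios of $Q_\lambda$ and $P_\lambda$ are $1+\lambda_B\xi$ and $1+\lambda_B\xi'$, where

$$\xi=\varphi_B(X)\Big\{\theta_B(2W-1)+\frac{bWY}{1+Y\tau^\circ}\Big\},\qquad\xi'=\varphi_B(X)\frac{b_0WY}{1+Y\tau^\circ}.$$

Put $D=\theta+b-b_0$. Then $|\xi|,|\xi'|\le3b\le1/2$ and $|\xi-\xi'|\le2D$.

If $B$ contains $N$ observations, averaging over $\lambda_B$ gives the likelihood ratios

$$F=\sum_{S\subseteq[N],\ |S|\text{ even}}\ \prod_{i\in S}\xi_i,\qquad F'=\sum_{S\subseteq[N],\ |S|\text{ even}}\ \prod_{i\in S}\xi_i' .$$

Each factor $1\pm\xi_i'$ is at least $1/2$, so $F'\ge2^{-N}$. For $|S|\ge2$, the two products differ by at most $2D|S|(3b)^{|S|-1}\le12bD$. The conditional $\chi^2$ divergence in this cell, and hence its Kullback–Leibler divergence, is at most

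$$\sup\frac{(F-F')^2}{F'}\le144\,b^2D^2\,8^N1\{N\ge2\}.$$

Since $N$ is Binomial$(n,1/k)$ and $k\ge n$,

$$\mathbb E[8^N1\{N\ge2\}]\le\mathbb E[N(N-1)8^N]\le64e^7n^2/k^2 .$$

Summing over the $k$ cells gives $\mathrm{KL}(\bar Q\|\bar P)\le\mathcal K$.

**Step 3: Testing.** For any event $E$, data processing gives $\mathrm{KL}(\bar Q\|\bar P)\ge\bar Q(E)\log(1/\bar P(E))-\log2$. Consequently,

$$\bar Q(E)\ge\tfrac12\quad\Longrightarrow\quad\bar P(E)\ge\tfrac14e^{-2\mathrm{KL}(\bar Q\|\bar P)}. \tag{5}$$

Apply (5) and Pinsker's inequality to $E=\{r\in\hat{\mathcal S}\}$. ∎

## C Proof of the Lower Bounds in Theorem 3.1

It suffices to consider $\mathcal P^u$. Take $\tilde\mu=0$. Choose distinct $\{-1,1\}$-valued functions $\chi_1,\dots,\chi_p$, constant on the cells of $\mathcal G_{j_1}$, with $\langle\chi_1,\chi_r\rangle\le0$ for $r\ge2$. This is possible because at least $2^{n-1}$ sign patterns satisfy the inequality.

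In each case below, every $r\ge2$ has gap at least $\Delta$, and the relevant divergence is at most $L/2$. The law $\bar P$ does not depend on $r$. By (5),

$$\sum_{r\ge2}\bar P(r\in\hat{\mathcal S})\ge\frac{p-1}{4p}\ge\frac18 .$$

Some component of $\bar P$ then has $\mathrm{ANFS}_\Delta>1/10$, which proves $\Delta^*\ge\Delta$.

**Case 1: The term $\varepsilon_1$.** Let $\Delta=\varepsilon_1$, $\hat\tau_1=0$, and $\hat\tau_r=\Delta\chi_r$ for $r\ge2$. Take $\bar P=P_0^{\otimes n}$, with $P_0$ as in Corollary 3.4, so that $\rho(P_0)=0$. Changing $\mu_1$ to $\Delta\chi_r$ makes $r$ the winner. The divergence of this product law from $\bar P$ is at most $n\Delta^2/2=L/2$.

**Case 2: The term $\varepsilon_2$.** Let $k$ be the smallest grid size that is at least $C'n^2/L$, where $C'\ge1$ is a large constant. Take

$$\tau^\circ=0,\quad b_0=0,\quad b=1/8,\quad\theta=c_1k^{-\gamma/d},\quad\Delta=\omega\theta b\asymp\varepsilon_2 .$$

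Use the candidates of Case 1 with this $\Delta$. Again $\bar P=P_0^{\otimes n}$. Proposition 3.3 applies with $v=\Delta\chi_r$ and gives $\mathcal K\le L/2$.

**Case 3: The term $\varepsilon_3$.** We may assume $\varepsilon_3>2\max(\varepsilon_1,\varepsilon_2)$. Put $x=L/n^2$ and $k^*=(\rho^2/x)^{d/(2\gamma+d)}$, so that

$$\varepsilon_3=\sqrt{xk^*}=\rho\,(k^*)^{-\gamma/d}. \tag{6}$$

Since $\varepsilon_3>\varepsilon_1$, we have $k^*>n$. We also have $(k^*)^{-\gamma/d}\le\rho$. Otherwise (6) would give $k^*<x^{-d/(4\gamma+d)}$, and hence

$$\varepsilon_3<x^{2\gamma/(4\gamma+d)}\le x^{\min(\gamma/d,1/4)}\le2\max(\varepsilon_1,\varepsilon_2).$$

Let $k$ be the smallest grid size that is at least $k^*$. Take $b=b_0=\rho/8$ and $\theta=c_2k^{-\gamma/d}$, with $c_2\le c_1$ small. Then $\theta\le b$, and (6) gives $\mathcal K\le Cc_2^2L\le L/2$. Put $t=\omega\theta b/2\asymp\varepsilon_3$, and choose

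$$\hat\tau_r=\frac\rho4\chi_r\ \ (1\le r\le p),\qquad\tau^\circ=t\chi_1,\qquad v=t(\chi_r-\chi_1).$$

Candidate $r$ is the closest to $\tau^\circ+v=t\chi_r$, so Proposition 3.3 applies.

Under each $P_\lambda$, all candidates have error at most $\rho/4+t+b\le\rho/2$. In particular $\rho(P_\lambda)\le\rho$. The bumps are orthogonal to all candidates, so for $r\ge2$,

$$\mathrm{err}_r^2-\mathrm{err}_1^2=\frac{\rho t}{2}\big(1-\langle\chi_1,\chi_r\rangle\big)\ge\frac{\rho t}2 .$$

Thus $\mathrm{gap}_r\ge\Delta:=t/2$. ∎

## D Proofs of Lemmas 4.2 and 4.3

For a Poisson fold, $\hat{\mathbb E}_i\phi$ has mean $\mathbb E\phi$ and variance $10\,\mathbb E\phi^2/n$. The restrictions of a fold to disjoint cells are independent.

### D.1 Two Auxiliary Lemmas

**Lemma D.1.** *Let $\xi_B$ be independent, with $\sum_B\mathbb E\xi_B^2\le v$. For $T,z>0$, with probability at least $1-2e^{-z}$,*

$$\Big|\sum_B[\xi_B]_T-\sum_B\mathbb E\xi_B\Big|\le2v/T+Tz .$$

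*Proof.* Since $(|x|-T)_+\le x^2/T$, clipping changes the total mean by at most $v/T$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$\mathbb E\exp\{\pm([\xi_B]_T-\mathbb E[\xi_B]_T)/T\}\le\exp(\mathbb E\xi_B^2/T^2).$$

Multiply over $B$ and apply Markov's inequality. ∎

Put $\eta=h_{j_0}^\gamma$, so that $\eta^2\asymp k_{j_0}/n$.

**Lemma D.2.** *For fixed $a$, the errors $D_B=\sup_B|\tilde w_a-w_a|$, $B\in\mathcal G_{j_0}$, are independent and at most $3/\kappa$. They satisfy $P(D_B>t)\le C\exp(-ct^2/\eta^2)$ for all $t>0$.*

*Proof.* Independence and boundedness follow from the construction. Write $\Pi_{j_0}w_a=\psi^\top\beta$ on $B$. Both $\psi$ and $\beta$ are bounded by constants. We have $G:=\mathbb E\hat G\succeq\kappa^2I$, and by (2),

$$\mathbb E\hat u-G\beta=k_{j_0}\int_B\psi f\,(1-e_a\Pi_{j_0}w_a)=O(\eta).$$

Each entry of $\hat G$ and $\hat u$ is a Poisson sum whose summands and variance are $O(\eta^2)$. By Bernstein's inequality, for $t\le1$ all entries are within $t$ of their means, except with probability $C\exp(-ct^2/\eta^2)$.

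Suppose that this event holds with $\eta\le t\le t_0$, where $t_0$ is a small constant. Then $\hat G\succeq\kappa^2I/2$, and

$$\hat G^{-1}\hat u-\beta=\hat G^{-1}(\hat u-\hat G\beta)=O(t).$$

The fitted polynomial is therefore bounded by $2/\kappa$, and $D_B\lesssim t$. Since $D_B\le3/\kappa$, adjusting the constants extends the tail bound to all $t$. ∎

### D.2 Proof of Lemma 4.2

Fix $a$ and $l$. Let $m_B=\|\Pi_lq_a\|_B^2/(k_l\|g\|_B^2)$, so that $A_{a,l}^2=\sum_Bm_B$. By (2) and Cauchy–Schwarz, $|\Pi_lq_a|\lesssim k_l\|g\|_B\|\nu_a\|_B$ on $B$. Hence

$$m_B\lesssim\|\nu_a\|_B^2\lesssim1/k_l, \tag{7}$$

which proves $A_{a,l}\lesssim\|\nu_a\|$.

The functions $\hat q_4$ and $\hat q_5$ are independent with mean $\Pi_lq_a$. They satisfy

$$\mathbb E\|\hat q_i\|_B^2\le\|\Pi_lq_a\|_B^2+Ck_l\|g\|_B^2/n .$$

Thus $\mathbb EU_B=m_B$ and, by Cauchy–Schwarz, $\mathbb EU_B^2\le(m_B+C/n)^2$. With (7), this gives

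$$\sum_B\mathbb EU_B^2\le C_1\big(A_{a,l}^2/k_l+k_l/n^2\big). \tag{8}$$

The $U_B$ are independent across cells. Lemma D.1 with $T=T_l$ and $z=\Lambda_l$ yields

$$\Big|\sum_B[U_B]_{T_l}-A_{a,l}^2\Big|\le\tfrac12A_{a,l}^2+C\zeta_l^2$$

with probability at least $1-2e^{-\Lambda_l}$. Both claimed inequalities follow. The total failure probability is at most $4\sum_le^{-\Lambda_l}\le16e^{-\Lambda}$. ∎

### D.3 Proof of Lemma 4.3

Let $\bar w_a=\mathbb E[\hat w_{a,j}\mid\text{fold }1]$. For the model $\mathcal P$, we have $\bar w_a=\tilde w_a$. For $\mathcal P^u$, since $f\equiv1$ and $\tilde w_a\in V_j$,

$$\bar w_a=\Pi_j(2\tilde w_a-e_a\tilde w_a^2)=\Pi_jw_a-\Pi_j\{e_a(\tilde w_a-w_a)^2\}. \tag{9}$$

**Step 1: Fluctuation from folds 2 and 3.** Condition on fold 1, and put $k=k_{j\vee j_1}\ge n$. By (2), $\mathbb E\hat w_{a,j}(x)^2\lesssim k/n$ for all $x$. The variables $\xi_B=\hat{\mathbb E}_3(1_B\hat t_j)$, $B\in\mathcal G_{j\vee j_1}$, are independent. By Cauchy–Schwarz,

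$$\mathbb E\xi_B^2\le\{P(X\in B)+10/n\}\,\mathbb E[1_B\hat t_j^2]\lesssim k\|g\|_B^2/n^2 .$$

Lemma D.1 and (1) give, with probability at least $1-2e^{-\Lambda}$,

$$\Big|\hat\delta_j-\delta(r,s)+2\sum_a\langle q_a,\bar w_a-w_a\rangle\Big|\lesssim\sigma_j\|g\|. \tag{10}$$

**Step 2: Fluctuation from fold 1.** Up to a deterministic term, $\langle q_a,\bar w_a\rangle$ is a sum of independent variables indexed by $B\in\mathcal G_{j_0}$. These variables are $\langle q_a,\tilde w_a-w_a\rangle_B$ for $\mathcal P$, and $-\langle q_a,\Pi_j\{e_a(\tilde w_a-w_a)^2\}\rangle_B$ for $\mathcal P^u$.

Because $D_B$ is bounded, each variable is at most $CD_Bk_{j_0}^{-1/2}\|g\|_B$ in absolute value. By Lemma D.2, its sub-Gaussian norm is $O(\|g\|_B/\sqrt n)$. Hoeffding's inequality for sub-Gaussian sums gives

$$|\langle q_a,\bar w_a-\mathbb E\bar w_a\rangle|\lesssim\|g\|\sqrt{\Lambda/n}\le\sigma_j\|g\| \tag{11}$$

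for both values of $a$, with probability at least $1-4e^{-\Lambda}$.

**Step 3: Bias.** The function $u_a=\mathbb E\bar w_a$ lies in $V_j$. We claim that

$$\|u_a-w_a\|_\infty\lesssim h_j^\gamma+n^{-1/2}. \tag{12}$$

For $\mathcal P$, this follows from $\mathbb ED_B\lesssim\eta=h_{j_0}^\gamma$. For $\mathcal P^u$, (9) and Lemma D.2 give the bound $C(h_j^\gamma+\eta^2)$. If $j\le2j_0$, then $\eta^2\le h_j^\gamma$. Otherwise $j=j_1>2j_0$, so $k_{j_0}^2<n$ and $\eta^2\lesssim n^{-1/2}$. This proves (12).

For any $\phi\in V_l$, two applications of Cauchy–Schwarz give

$$|\langle q_a,\phi\rangle|=|\langle\Pi_lq_a,\phi\rangle|\le\|\phi\|_\infty\sum_{B\in\mathcal G_l}k_l^{-1/2}\|\Pi_lq_a\|_B\le\|\phi\|_\infty\|g\|A_{a,l}. \tag{13}$$

Now decompose

$$u_a-w_a=(u_a-\Pi_jw_a)-\sum_{l=j+1}^J(\Pi_l-\Pi_{l-1})w_a-(w_a-\Pi_Jw_a).$$

Apply (13) to every term but the last, and use $\int|q_a|\lesssim\|g\|$ for the last. By (2), (12) and $A_{a,j}\lesssim1$,

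$$|\langle q_a,u_a-w_a\rangle|\lesssim\|g\|\Big(n^{-1/2}+h_J^\gamma+\sum_{l=j}^Jh_l^\gamma A_{a,l}\Big).$$

Since $n^{-1/2}\le\sigma_j$, combining this with (10) and (11) proves the lemma. ∎
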